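# APPROXIMATE MINIMUM-NORM SOLUTIONS OF QUADRATIC SYSTEMS: FROM ONE CONSTRAINT TO ANY FIXED NUMBER, IN EVERY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a solution of least norm to $d$ arbitrary quadratic inequalities, where $d$ is fixed and the dimension is not. For $d=1$ this contains the maximization of a quadratic form over the unit ball $V$. We prove a converse for every norm: an $\alpha$-approximation oracle for maximizing one form over $V$ yields a deterministic polynomial-time $6\sqrt{d\alpha}$-approximation for $d$ inequalities, all of which are satisfied exactly. If $V$ has a tractable convex relaxation whose Gaussian rounding loses a factor $\tau$, a randomized polynomial-time algorithm achieves the ratio $(1+\varepsilon)(1+\tau)$ for any fixed $\varepsilon>0$. This ratio does not depend on $d$. For $\ell_p$-norms, $2<p<\infty$, it is within an additive $1+\varepsilon$ of the NP-hardness threshold for one constraint. For intersections of ellipsoids and for spectral norms it is the square root of a logarithm. As an application we treat robust conic-quadratic problems whose uncertainty set is cut out of $V$ by a fixed number of arbitrary quadratic inequalities.

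**Key words.** approximate S-lemma, nonconvex quadratic programming, convex bodies, robust optimization

**AMS subject classifications.** 90C20, 90C26, 68W25

## 1. Introduction.

A *quadratic system* is a list of inequalities

$$\text{(QS)}\qquad f_j(y)\le 0,\quad j=1,\dots,d,$$

in which the $f_j$ are rational polynomials of degree at most two on $\mathbb R^n$. We assume nothing about their signatures, and equations may be encoded by pairs of inequalities. Let $\mathcal Z$ be the solution set. Given a norm $\|\cdot\|$ with unit ball $V$, we are interested in the problem

$$\text{(MN)}\qquad \mathrm{Opt}=\min\{\|y\| : y\in\mathcal Z\}.$$

If $y$ is a perturbation of the data of a conic-quadratic constraint, and (QS) says that $y$ is admissible and breaks the constraint, then Opt is the margin of robustness.

### 1.1. Earlier work.

The single inequality $y^TFy\ge1$ gives $\mathrm{Opt}^{-2}=\max_{y\in V}y^TFy$, and this case has been studied at length. Nemirovski, Roos, and Terlaky [17] approximate the maximum within a logarithmic factor when $V$ is an intersection of ellipsoids. For $\ell_p$-balls the optimal factor is known [13, 15]. Bhattiprolu, Lee, and Naor [7] develop a theory for general $V$, based on Gaussian rounding.

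The approximate S-lemma of Ben-Tal, Nemirovski, and Roos [5] admits a second indefinite form when $V$ is an intersection of ellipsoids. It is the basis of their approximate robust counterparts. He, Luo, Nie, and Zhang [14] improved its bound. They also showed that, with further indefinite forms, the semidefinite relaxation has no data-independent ratio.

For the Euclidean norm and fixed $d$, problem (MN) is tractable by algebraic methods [3, 8, 11]. Replacing $V$ by an ellipsoid then gives the ratio $\sqrt K$ for an intersection of $K$ ellipsoids and $n^{1/2-1/p}$ for $\ell_p$. We know of no essentially better published guarantee for general systems with fixed $d$. The covers of joint value sets in [6] allow many polynomials, but they have quasi-polynomial size and additive error.

The two approaches cannot simply be combined through second moments. The three equations

$$\sum_i y_i^2=1,\qquad \sum_i i\,y_i^2=a,\qquad \sum_i i^2y_i^2=a^2$$

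force $y$ to be a signed coordinate vector. Every solution has $\|y\|_\infty=1$, although the average of $yy^T$ over the solutions is $I/n$.

### 1.2. Main results.

The Euclidean norm and its operator norm are denoted by $|\cdot|$. The body $V$ is given by inner and outer Euclidean radii and by an oracle that evaluates $\|\cdot\|$ to any prescribed accuracy. Polynomial time refers to the oracle Turing model of [12].

We say that an algorithm *solves* (MN) *within* $\rho$ if it either detects that $\mathcal Z=\emptyset$ or returns $y\in\mathcal Z$ with $\|y\|\le\rho\,\mathrm{Opt}$. The point has real algebraic coordinates and satisfies (QS) exactly.

DEFINITION 1.1. (i) *An $\alpha$-oracle for $V$, where $\alpha\ge1$, receives a rational symmetric matrix $F$ and a tolerance. It returns $x\in V$ such that, up to this additive tolerance, $x^TFx\ge\alpha^{-1}\max_{y\in V}y^TFy$.*

(ii) *A $\tau$-relaxation of $V$, where $\tau\ge1$, is a compact convex set $\mathcal Y$ of positive semidefinite matrices, given by a weak membership oracle, with the following properties:*

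- *$yy^T\in\mathcal Y$ for all $y\in V$;*
- *$0\preceq Y\preceq X\in\mathcal Y$ implies $Y\in\mathcal Y$;*
- *$\mathbb E\|Y^{1/2}g\|\le\tau$ for all $Y\in\mathcal Y$, where $g$ is a standard Gaussian vector.*

THEOREM 1.2. *For every fixed $d\ge1$ there is a deterministic polynomial-time algorithm that, given any $V$ with an $\alpha$-oracle, solves* (MN) *within $6\sqrt{d\alpha}$.*

Conversely, solving (MN) within $\rho$ for $d=1$ provides a $\rho^2$-oracle. Hence, for every family of norms and every fixed $d$, the achievable ratio for $d$ constraints agrees with the one for a single constraint up to a constant factor.

For the usual semidefinite relaxations, the dependence of the ratio on $d$ can be removed.

THEOREM 1.3. *For every fixed $d\ge1$ and $\varepsilon>0$ there is a randomized polynomial-time algorithm that, given any $V$ with a $\tau$-relaxation, solves* (MN) *within $(1+\varepsilon)(1+\tau)$ with probability at least $1/2$.*

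Let $\gamma_p$ be the $L_p$-norm of a standard normal variable.

COROLLARY 1.4. *Let $Q_1,\dots,Q_K\succeq0$ have a positive definite sum, and let $B_1,\dots,B_n$ be linearly independent symmetric $K\times K$ matrices, all rational. For fixed $d$ and $\varepsilon$, problem* (MN) *is solvable in randomized polynomial time within*

(i) *$\gamma_p+1+\varepsilon$, if $\|y\|^p=\sum_k(y^TQ_ky)^{p/2}$ for a fixed rational $p\ge2$;*

(ii) *$(1+\varepsilon)(2+\sqrt{2\ln K})$, if $\|y\|^2=\max_ky^TQ_ky$;*

(iii) *$(1+\varepsilon)(1+\sqrt{2\ln 2K})$, if $\|y\|=|\sum_iy_iB_i|$.*

*Proof.* Define $\mathcal Y$ by $Y\succeq0$ and, respectively,

$$\sum_k(\operatorname{Tr}Q_kY)^{p/2}\le1,\qquad \max_k\operatorname{Tr}Q_kY\le1,\qquad \sum_{i,j}Y_{ij}B_iB_j\preceq I.$$

In case (i), diagonalization and Jensen's inequality give $\mathbb E|Q_k^{1/2}Y^{1/2}g|^p\le\gamma_p^p(\operatorname{Tr}Q_kY)^{p/2}$, so $\tau=\gamma_p$. In case (ii), each $|Q_k^{1/2}Y^{1/2}g|$ is a 1-Lipschitz function of $g$ with mean at most 1, so Gaussian concentration [9] gives $\tau=1+\sqrt{2\ln K}$. In case (iii), the bound for matrix Gaussian series [20, Theorem 4.1.1] gives $\tau=\sqrt{2\ln 2K}$. □

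For fixed $p>2$, maximizing a quadratic form over the $\ell_p$-ball within any constant factor below $\gamma_p^2$ is NP-hard [13]. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the infimum of the achievable ratios for $\ell_p$ therefore lies in $[\gamma_p,\gamma_p+1]$ for every fixed $d$.

The degrees of the polynomial time bounds grow rapidly with $d$ and $1/\varepsilon$, so these are complexity results and not practical methods. Some restriction on $d$ is necessary, since otherwise deciding whether $\mathcal Z=\emptyset$ is NP-hard. We do not know whether the factor $\sqrt d$ in Theorem 1.2 or the summand 1 in Theorem 1.3 is needed.

### 1.3. The method.

Lagrangian relaxation replaces a system by its weighted sums, and solvability of each sum does not imply solvability of the system. It does so, however, if the solutions of the sums can be chosen to depend *continuously* on the weights. This is the Gale–Nikaido–Debreu argument of equilibrium theory [10]. The topology of the family of weighted sums also underlies Agrachev's approach to quadratic systems; see [1].

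We show that after a rescaling, the weighted sums fall into polynomially many classes, however ill-conditioned the system is. We solve single-form problems for each class and glue the answers into a continuous selection. The selection is used only in the analysis. It shows that some exact solution lies near a combination of boundedly many of the computed vectors, and the algorithm tries all such combinations.

### 1.4. Organization of the paper.

Section 2 reduces both theorems to a covering statement, and section 3 develops the gluing procedure. Sections 4 and 5 supply the vectors to be glued for Theorems 1.2 and 1.3, respectively. Section 6 contains the application to robust optimization. Three technical lemmas are proved in the appendix.

## 2. Reduction to a covering problem.

Convex programs and eigenvalue problems below are solved, and oracles are called, with accuracy $2^{-\mathrm{poly}}$ and rational output. Gaussian samples are truncated to the same accuracy. The estimates in which these outputs are used carry a much larger slack, so we describe such steps as if they were exact.

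### 2.1. Homogenization.

An $\alpha$-oracle for $V$ also serves every section $V\cap H$ by a rational subspace. Indeed, let $\Pi$ be the orthogonal projector onto $H$, and call the oracle with $\Pi F\Pi-\Lambda(I-\Pi)$. We may assume that the answer $x$ has a nonnegative value, since otherwise we can take $x=0$. Then $\Lambda|x-\Pi x|^2\le|F||x|^2$. For $\Lambda=2^{\mathrm{poly}}$, a slightly shrunken $\Pi x$ is the required point.

We add a variable $t$ and use the norm $\max\{\|y\|,|t|\}$. A relaxation $\mathcal Y$ is replaced by the set of positive semidefinite matrices whose $y$-block belongs to $\mathcal Y$ and whose last diagonal entry is at most 1. Until section 6, the symbols $n,V,\|\cdot\|,\mathcal Y$ refer to the enlarged space. With $H_0=\{t=0\}$, we are in one of two cases.

**Case A.** There is an $\alpha$-oracle for each $V\cap H$ with $H\subseteq H_0$.

**Case B.** The set $\mathcal Y$ has the properties in Definition 1.1(ii), the last one for those $Y$ whose range lies in $H_0$.

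After a linear change of variables, computed by the ellipsoid method [12, section 4.6], we have

$$|y|\le\|y\|\le\kappa|y|\qquad\text{with an integer }\kappa=\mathrm{poly}(n).\tag{2.1}$$

### 2.2. The covering theorem.

THEOREM 2.1. *Fix $m\ge2$ and a rational $\varepsilon\in(0,1/4]$. Put $\beta=\varepsilon/\kappa$, and let $\rho_0=1+\sqrt{12m\alpha}$ in Case A and $\rho_0=1+\tau$ in Case B. Given rational symmetric matrices $R_1,\dots,R_m$ and $\eta>0$, one can compute, in time polynomial in the input size and $\log(1/\eta)$, a finite set $\mathcal X$ with the following property. For every $y$ with $\|y\|\le1-2\varepsilon$ there are $y'\in\mathbb R^n$ and $x\in\mathcal X$ such that*

$$y'^TR_jy'\ge y^TR_jy-\eta,\quad j=1,\dots,m,\tag{2.2}$$

$$\|y'\|\le(1+\varepsilon)\rho_0,\qquad |y'-x|\le\beta.\tag{2.3}$$

*In Case B the algorithm is randomized, and $\mathcal X$ has this property with probability at least $1/2$.*

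*Proof of Theorems 1.2 and 1.3, given Theorem 2.1.* Let $F_j$ be the homogenization of $f_j$. Consider the system

$$F_j\le0,\quad j=1,\dots,d,\qquad t^2\ge(1-2\varepsilon)^2.\tag{2.4}$$

If (QS) has a solution $y_0$ of norm at most 1, then $(1-2\varepsilon)(y_0,1)$ solves (2.4).

Apply Theorem 2.1 to the $m=d+1$ forms $-F_1,\dots,-F_d,t^2$, and round the points of $\mathcal X$ to the grid $(\beta/n)\mathbb Z^n$. If $y_0$ exists, some rounded point has norm at most $(1+3\varepsilon)\rho_0$ and lies within distance $2\beta$ of a vector that satisfies (2.4) up to $\eta$. Using the norm oracle, keep all points of norm at most $(1+3\varepsilon)\rho_0$ and discard all points of norm above $(1+4\varepsilon)\rho_0$.

The bit size of the remaining points has a polynomial bound that does not depend on $\eta$. By Lemma A.1 we can therefore choose $\eta=2^{-\mathrm{poly}}$ in advance, so that a ball of radius $2\beta$ around such a point contains an exact solution of (2.4) whenever it contains a solution up to $\eta$. We search each ball by the same lemma. Dividing any solution found by its coordinate $t$ gives a solution of (QS) of norm at most

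$$\rho=\frac{1+6\varepsilon}{1-2\varepsilon}\,\rho_0.$$

We have obtained a procedure that

$$\text{finds a solution of (QS) of norm}\le\rho,\quad\text{or asserts that none has norm}\le1.\tag{2.5}$$

In Case B the probability of a wrong assertion is at most $1/2$.

To solve (MN), first test whether $\mathcal Z=\emptyset$ or $0\in\mathcal Z$. Otherwise Opt is at most $2^{\mathrm{poly}}$ by Lemma A.1(i), and at least $2^{-\mathrm{poly}}$ because some $f_j(0)$ is positive. Apply (2.5) at all scales $(1+\varepsilon)^i$ in this range, and return the point found at the smallest successful scale. Its norm is at most $(1+\varepsilon)\rho\,\mathrm{Opt}$. Since $1+\sqrt{12(d+1)\alpha}<5.9\sqrt{d\alpha}$, both theorems follow by taking $\varepsilon$ small enough. □

## 3. Continuous selections.

In sections 3–5 we prove Theorem 2.1. By scaling we may assume that $|R_j|\le1$ and $\eta=4^{-\ell}$ for a positive integer $\ell$. We fix $y$ with $\|y\|\le1-2\varepsilon$; the algorithm does not know this vector.

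Constants in $O(\cdot)$ depend only on $m$ and $\varepsilon$. We use the tolerances

$$\zeta=c_0\beta,\qquad\delta=\zeta^2,$$

where the small constant $c_0=c_0(m,\varepsilon)$ is chosen last. No $O(\cdot)$ depends on $c_0$. Note that $\kappa\zeta\le1$ and $1/\delta=\mathrm{poly}(n)$.

### 3.1. A fixed point argument.

Let $\Delta$ be the standard simplex in $\mathbb R^m$, and put $M(c)=\sum_jc_jR_j$.

LEMMA 3.1. *Let $\sigma:\Delta\to\mathbb R^n$ be continuous, and suppose that*

$$\sigma(c)^TM(c)\sigma(c)\ge y^TM(c)y-\eta\qquad\forall c\in\Delta.\tag{3.1}$$

*Then $y'=\sigma(c)$ satisfies* (2.2) *for some $c\in\Delta$.*

*Proof.* Put $e_j(c)=\sigma(c)^TR_j\sigma(c)-y^TR_jy+\eta$, so that $c^Te(c)\ge0$. By Brouwer's theorem, some $c$ equals the projection of $c-e(c)$ onto $\Delta$. For this $c$ we have $(c'-c)^Te(c)\ge0$ for all $c'\in\Delta$. Hence $e_j(c)\ge c^Te(c)\ge0$ for every $j$. □

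### 3.2. Rescaling the weighted sums.

The slack $\eta$ in (3.1) is exponentially small. We now pass to coordinates in which the slack is $\beta$ and all data are bounded. Define

$$\psi(x)=\sum_{i=0}^{\ell}\frac{2^{-i-1}}{1+16^{-i}x^2}.$$

Geometrically spaced scales are a familiar device in rational approximation [18]. We claim that

$$\frac1{8\sqrt{1+|x|}}\le\psi(x)\le1,\qquad |x|\psi(x)^2\le4\qquad(|x|\le4^\ell).\tag{3.2}$$

For the lower bound, keep only the term with the least $i$ such that $|x|\le4^i$. The bound $\psi\le1$ is clear. For the last inequality, put $r_i=2^{-i}\sqrt{|x|}$ and sum separately over $r_i\le1$ and $r_i>1$:

$$\sqrt{|x|}\,\psi(x)=\frac12\sum_i\frac{r_i}{1+r_i^4}\le\frac12\Big(2+\frac87\Big)<2.$$

For $c\in\Delta$ write $M=M(c)$ and $\operatorname{abs}M=(M^2)^{1/2}$. Set

$$\nu=y^T(\operatorname{abs}M)y+\eta,\qquad y^+=y+\beta M(\operatorname{abs}M+\eta I)^{-1}y,$$

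$$T(c)=\psi(M/\nu),\qquad N(c)=T(c)\,(M/\nu)\,T(c),\qquad w(c)=T(c)^{-1}y^+.$$

All these objects are continuous in $c$. In an eigenbasis of $M$, passing from $y$ to $y^+$ multiplies each coordinate by a number in $[1/2,3/2]$. Thus (3.2) gives

$$|w(c)|^2\le144\,y^T(I+\nu^{-1}\operatorname{abs}M)y\le288.$$

Using (2.1) as well, we obtain

$$|T(c)|\le1,\quad|N(c)|\le4,\quad|w(c)|\le17,\quad\|T(c)w(c)\|\le1-\varepsilon.\tag{3.3}$$

For an eigenvalue $\mu$ of $M$ and $r=\mu/(|\mu|+\eta)$ we have

$$\mu(1+\beta r)^2-\mu=\beta\mu r(2+\beta r)\ge\beta\mu r\ge\beta(|\mu|-\eta).$$

It follows that

$$\nu\,w(c)^TN(c)w(c)=(y^+)^TMy^+\ge y^TMy+\beta(\nu-2\eta)\ge y^TMy+\beta\nu-\eta.$$

Consequently, for every vector $h$,

$$h^TN(c)h\ge w(c)^TN(c)w(c)-\beta\quad\Longrightarrow\quad (T(c)h)^TM(c)(T(c)h)\ge y^TM(c)y-\eta.\tag{3.4}$$

The pair $(T(c),N(c))$ can vary extremely fast with $c$. Its range is nevertheless small.

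LEMMA 3.2. *Without knowing $y$, one can compute in polynomial time a list of pairs $(T,N)$ of rational symmetric matrices, called labels, with $T\succ0$, $|T|\le2$, and $|N|\le5$, such that for every $c\in\Delta$ some label satisfies $|T-T(c)|\le\delta/2$ and $|N-N(c)|\le\delta/2$.*

*Proof.* The point $\theta=c/\nu$ belongs to $\Theta=\{\theta\ge0:\sum_j\theta_j\le4^\ell\}$. The entries of $\psi(M(\theta))$ and $M(\theta)\psi(M(\theta))^2$ are rational functions of $\theta$, bounded by 4 in absolute value on $\Theta$. They have the common positive denominator $\prod_i\det(I+16^{-i}M(\theta)^2)^2$. Numerators and denominator are polynomials of degree $O(n\ell)$ in $m$ variables, so they can be computed by interpolation.

Compare each entry with every multiple of $\delta/(8n)$ in $[-5,5]$. Each comparison is the sign of a polynomial. In a fixed number of variables, all realizable sign patterns of a list of polynomials can be enumerated in polynomial time [4, Chapter 13]. Each pattern realized on $\Theta$ determines both matrices within $\delta/8$ in operator norm. Adding $(\delta/4)I$ to the first approximation makes it positive definite. □

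### 3.3. Gluing.

We use a Freudenthal triangulation of $\Delta$ [19]. Whatever its mesh, each vertex has at most $2^m-2$ neighbors and lies in at most $m!$ maximal simplices. Its vertices can be colored with $m$ colors so that each maximal simplex contains every color: take the sum of the integer lattice coordinates modulo $m$. We write $v\sim v'$ if the vertices $v,v'$ are equal or adjacent.

Give each vertex $v$ a label $(T_v,N_v)$ as in Lemma 3.2. By uniform continuity, the mesh can be chosen so small that

$$|T(c)-T_v|,\ \ |N(c)-N_v|,\ \ |w(c)-w(v)|\ \le\ \delta\tag{3.5}$$

whenever $c$ and $v$ lie in a common simplex. The number of vertices is irrelevant, because the algorithm never builds the triangulation.

Let $\varphi_v(c)$ be the barycentric coordinates of $c$, and call $v$ *active* at $c$ if $\varphi_v(c)>0$. At most $m$ vertices are active at any point. Put

$$W_v=\{h:\|T_vh\|\le1,\ |h|\le18\}.$$

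This set contains the ball of radius $1/(2\kappa)$ around 0 and, for small $c_0$, the ball of radius $\delta$ around $w(v)$. Moreover, $W_{v'}\subseteq(1+O(\zeta))W_v$ for $v\sim v'$.

To each vertex we shall attach a number $s_v\ge0$, a vector $u_v\in W_v$, and a vector $z_v$ with $|z_v|=O(\zeta^{-1/2})$. Define

$$u(c)=\sum_v\varphi_v(c)u_v,\qquad z(c)=\sum_v\sqrt{\varphi_v(c)}\,z_v,$$

$$\tilde\sigma(c)=\sum_v\varphi_v(c)T_vu_v+\sum_v\sqrt{\varphi_v(c)}\,T_vz_v.$$

The vector $u(c)$ will reproduce the value of $w(c)$ up to a deficit $s_v$, and $z(c)$ will make up the deficit. Precisely, we require the following.

(P1) $u(c)^TN(c)u(c)\ge w(c)^TN(c)w(c)-s_v-O(\zeta)$ whenever $v$ is active at $c$.

(P2) $z_v^TN_vz_v\ge s_v-O(\zeta)$.

(P3) For $v\sim v'$ we have $z_v^TN_vu_{v'}=O(\zeta)$, and also $z_v^TN_vz_{v'}=O(\zeta)$ if $v\ne v'$.

(P4) $\|\tilde\sigma(c)\|\le(1+\varepsilon/2)\rho_0$ for all $c$.

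(P5) Each $T_vu_v$ and $T_vz_v$ is a combination, with coefficients $O(1)$, of $O(1)$ vectors of length $O(\zeta^{-1/2})$ from a list $\mathcal L$. This list is computed in polynomial time without knowing $y$.

LEMMA 3.3. *Properties* (P1)–(P5) *imply Theorem 2.1.*

*Proof.* By (3.5), replacing $N_v$ with $N(c)$ in (P2) and (P3) costs $O(\delta/\zeta)=O(\zeta)$. Average (P1) with the weights $\varphi_v(c)$ and expand the square. For $h=u(c)+z(c)$ this gives

$$h^TN(c)h\ge w(c)^TN(c)w(c)-O(\zeta).$$

For small $c_0$, implication (3.4) shows that the continuous map $\sigma(c)=T(c)(u(c)+z(c))$ satisfies (3.1). Lemma 3.1 provides $y'=\sigma(c)$ satisfying (2.2), and (3.5) gives $|y'-\tilde\sigma(c)|=O(\zeta)$.

Let $\mathcal X$ consist of all combinations of $O(1)$ members of $\mathcal L$ whose coefficients are multiples of $\delta$ of size $O(1)$. This set has polynomial size. By (P5), it contains a point within $O(\zeta)$ of $\tilde\sigma(c)$. For small $c_0$, (P4) and (2.1) now give (2.3). □

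One further device is common to both cases. Let $P_v$ be an orthogonal projector of rank $O(1)$. A $\delta$-net of the ball of radius 18 in its range has polynomial size. We let $b_v$ be a point of this net with

$$|b_v-P_vw(v)|\le\delta.\tag{3.6}$$

The algorithm tries all points of the net.

## 4. Bodies with an approximation oracle.

Consider Case A. For a subspace $H\subseteq T_v^{-1}H_0$ put

$$S_v(H)=\max\{h^TN_vh:h\in W_v\cap H\}\in[0,1620].$$

We can compute a vector $x\in H$ with

$$\|T_vx\|\le\sqrt\alpha,\qquad|x|=O(\zeta^{-1/2}),\qquad x^TN_vx\ge S_v(H)-O(\zeta).\tag{4.1}$$

To do so, apply the oracle on $T_vH$ to the matrix $T_v^{-1}(N_v-\zeta I)T_v^{-1}$, and multiply its answer by $\sqrt\alpha\,T_v^{-1}$. The result satisfies the first and third conditions, and $x^TN_vx\ge\zeta|x|^2$. If $x^TN_vx>1620$, scale $x$ down until equality holds. The second condition then holds as well.

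### 4.1. The vectors $z_v$.

Process the vertices in the order of their colors. At $v$, let $H'_v$ consist of the vectors in $T_v^{-1}H_0$ that are $N_v$-orthogonal to $x_{v'}^1$ and $x_{v'}^2$ for all earlier neighbors $v'$. Compute $x_v^1$ by (4.1) on $H'_v$. Then compute $x_v^2$ by (4.1) on

$$H_v=\{h\in H_v':h^TN_vx_v^1=0\}.$$

Set

$$s_v=6S_v(H_v),\qquad z_v=\sqrt6\,(a_1x_v^1+a_2x_v^2),$$

where the unit vector $(a_1,a_2)$ is chosen so that

$$z_v^TN_vw(v)=0.\tag{4.2}$$

The vectors $x_v^1,x_v^2$ are $N_v$-orthogonal, and both have value at least $S_v(H_v)-O(\zeta)$. This proves (P2). The second part of (P3) holds with no error when $v$ is the later vertex, and hence with error $O(\delta/\zeta)=O(\zeta)$ when it is the earlier one.

### 4.2. The vectors $u_v$.

Let $P_v$ project onto the sum of the spaces $H_{v'}^\perp+\operatorname{span}(N_{v'}x_{v'}^1,N_{v'}x_{v'}^2)$ over $v'\sim v$. Its rank is $O(1)$. With $b_v$ from (3.6), the convex set

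$$C_v=\{u\in W_v:|P_vu-b_v|\le2\delta\}$$

contains the ball of radius $\delta$ around $w(v)$. Compute $u_v\in C_v$ such that

$$u_v^TN_v(u-u_v)\le\zeta\qquad\forall u\in C_v.\tag{4.3}$$

This requires $O(\zeta^{-2})$ linear maximizations over $C_v$. Indeed, if some $u$ violates (4.3), moving a small constant multiple of $\zeta$ of the way toward $u$ increases the bounded quantity $u_v^TN_vu_v$ by $\Omega(\zeta^2)$.

For $v\sim v'$, the vector $N_vz_v$ lies in the range of $P_{v'}$, and $|P_{v'}(u_{v'}-w(v))|=O(\delta)$. Together with (4.2), this completes the proof of (P3).

To prove (P1), let $v,v',v''$ be active at $c$, and write $q(h)=h^TN(c)h$. The vectors $\frac12(w(v')-u_{v'})$ and $\frac12(u_{v'}-u_{v''})$ belong to $(1+O(\zeta))W_v$ and lie within $O(\delta)$ of $H_v$. Since $\kappa\delta\le\zeta$, their projections onto $H_v$ also belong to $(1+O(\zeta))W_v$. Therefore

$$q(w(v')-u_{v'}),\ \ q(u_{v'}-u_{v''})\ \le\ 4S_v(H_v)+O(\zeta).\tag{4.4}$$

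Expanding $q(w(v'))$ around $u_{v'}$ and using (4.3) and (4.4), we get

$$q(u_{v'})\ge q(w(c))-4S_v(H_v)-O(\zeta).$$

Moreover,

$$q(u(c))=\sum_{v'}\varphi_{v'}q(u_{v'})-\frac12\sum_{v',v''}\varphi_{v'}\varphi_{v''}\,q(u_{v'}-u_{v''}).$$

By (4.4), the subtracted term is at most $2S_v(H_v)+O(\zeta)$. This proves (P1).

Since $\|T_vz_v\|\le\sqrt{12\alpha}$ and $\sum_v\sqrt{\varphi_v}\le\sqrt m$, we have $\|\tilde\sigma(c)\|\le1+\sqrt{12m\alpha}$, which gives (P4).

Finally, the triple $(x_v^1,x_v^2,H_v)$ is computed from the label of $v$ and the triples of fewer than $2^m$ vertices of smaller color. Induction over the $m$ colors shows that all possible triples can be listed in polynomial time. The vector $u_v$ is computed from $O(1)$ labels and triples and one net point. We run this computation on all such inputs, discarding those on which it fails within its polynomial time bound. The resulting vectors $T_vu_v$, $T_vx_v^1$, $T_vx_v^2$ form the list $\mathcal L$ of (P5). Theorem 2.1 is proved in Case A. □

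## 5. Bodies with a Gaussian relaxation.

In Case B we replace $W_v$ by

$$\mathcal W_v=\{X\succeq0:T_vXT_v\in\mathcal Y,\ \operatorname{Tr}X\le18^2\}$$

and redefine

$$S_v(H)=\max\{\operatorname{Tr}N_vY:Y\in\mathcal W_v,\ \operatorname{range}Y\subseteq H\}.\tag{5.1}$$

The set $\mathcal W_v$ is convex and closed under passing to smaller positive semidefinite matrices. It contains $hh^T$ for all $h\in W_v$. In particular, both $\mathcal W_v$ and $\mathcal Y$ contain every $X\succeq0$ of trace at most $(2\kappa)^{-2}$.

For $X\succeq0$ and any square matrices $A,B$,

$$AXA^T\preceq(1+\zeta)BXB^T+(1+\zeta^{-1})(A-B)X(A-B)^T.$$

If $(A-B)X(A-B)^T$ has trace $O(\delta^2)$, then the last term lies in $O(\zeta)\mathcal W_v$ and in $O(\zeta)\mathcal Y$, because $\kappa^2\delta^2/\zeta\le\zeta$. Taking $A=T_v$ and $B=T_{v'}$ shows that $\mathcal W_{v'}\subseteq(1+O(\zeta))\mathcal W_v$ for $v\sim v'$.

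Now take $B=I$ and $A=\Pi$, the orthogonal projector onto $H$. Bounding $\operatorname{Tr}N_v(Y-\Pi Y\Pi)$ by the Cauchy–Schwarz inequality, we obtain

$$Y\in(1+O(\zeta))\mathcal W_v,\ \ \operatorname{Tr}(I-\Pi)Y=O(\delta^2)\quad\Longrightarrow\quad\operatorname{Tr}N_vY\le S_v(H)+O(\zeta).\tag{5.2}$$

Choose a constant $\varepsilon'\in(0,1)$ with $(1+\varepsilon')/\sqrt{1-\varepsilon'}\le1+\varepsilon/2$, and put

$$D_0=2^{m+1},\qquad p_0=\frac1{8m\cdot m!}.$$

Let $k$ and $D$ be the corresponding constants from Lemma A.3. For each label, Lemma A.2 computes a subspace of codimension $O(1)$ and a matrix. We denote those belonging to the label of $v$ by $H_v$ and $Z_v$, and set $s_v=S_v(H_v)$.

### 5.1. The vectors $u_v$.

Let $P_v$ project onto $\sum_{v'\sim v}H_{v'}^\perp$, and take $b_v$ from (3.6). Let $(u_v,X_v)$ maximize $\operatorname{Tr}N_vX$ subject to the convex constraints

$$u\in W_v,\quad X\in\mathcal W_v,\quad X\succeq uu^T,\quad \operatorname{Tr}P_vX-2b_v^Tu+|b_v|^2\le4\delta^2.$$

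The pair $(w(v),w(v)w(v)^T)$ is feasible, and the slack in (3.3) and (3.6) provides a feasible ball of radius $2^{-\mathrm{poly}}$ near it. For a random vector $\xi$ with mean $u$ and second moment matrix $X$, the last constraint says that $\mathbb E|P_v\xi-b_v|^2\le4\delta^2$.

Given $c$, mix such random vectors with the weights $\varphi_{v'}(c)$. The mixture $\xi$ has mean $u(c)$, second moment matrix $X=\sum_{v'}\varphi_{v'}X_{v'}$, and covariance $Y=X-u(c)u(c)^T$.

Let $v$ be active, and let $\Pi$ project onto $H_v$. Then $0\preceq Y\preceq X\in(1+O(\zeta))\mathcal W_v$. Since $H_v^\perp$ lies in the range of $P_{v'}$ for every active $v'$,

$$\operatorname{Tr}(I-\Pi)Y\le\mathbb E|(I-\Pi)(\xi-w(c))|^2=O(\delta^2).$$

The optimality of the $X_{v'}$ and (5.2) now give

$$u(c)^TN(c)u(c)=\operatorname{Tr}N(c)X-\operatorname{Tr}N(c)Y\ge w(c)^TN(c)w(c)-s_v-O(\zeta).$$

This is (P1).

### 5.2. The vectors $z_v$.

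For each color, the algorithm draws a pool of $r$ independent standard Gaussian matrices with $D$ columns. Fix an $m$-tuple of labels. Among the $r^m$ ways of picking one matrix from each pool, consider the fraction for which the conclusion of Lemma A.3 fails.

This fraction has mean at most $p_0$, and changing one matrix changes it by at most $1/r$. By the bounded differences inequality [9], it exceeds $2p_0$ with probability at most $\exp(-2p_0^2r/m)$. There are polynomially many tuples of labels. Hence, for a suitable $r$ of logarithmic size, all these fractions are at most $2p_0$ with probability at least $1/2$. This event does not involve $y$, and we assume that it occurs.

Now let every vertex choose a matrix $\Gamma_v$ from the pool of its color, uniformly and independently. For each maximal simplex, the conclusion of Lemma A.3 fails with probability at most $2p_0$. This failure is independent of the choices at all other vertices, and the simplex meets at most $m\cdot m!$ others. Since $4\cdot2p_0\cdot m\cdot m!\le1$, the Lovász local lemma [2] gives a choice of the $\Gamma_v$ for which no simplex fails.

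Let $G_v$ be the associated matrices from Lemma A.3. In the order of the colors, choose unit vectors $a_v\in\mathbb R^{D_0}$ such that

$$z_v=(1-\varepsilon')^{-1/2}Z_vG_va_v$$

is $N_v$-orthogonal to $u_{v'}$ for all $v'\sim v$, and to $z_{v'}$ for all earlier neighbors $v'$. This is possible because there are fewer than $D_0$ homogeneous linear conditions.

By (A.3) we have $|z_v|=O(1)$, so (P3) holds. Inequality (A.2) gives (P2). Applying (A.1) to the vectors $\sqrt{\varphi_v(c)}\,a_v$ gives

$$\|\tilde\sigma(c)\|\le1+(1+\varepsilon/2)\tau,$$

which implies (P4).

For (P5), list all possible vectors $T_vu_v$ as in section 4. Add the columns of $TZ\Gamma$ for every label $(T,N)$, with its matrix $Z$, and every $\Gamma$ in the pools. This completes the proof of Theorem 2.1. □

## 6. Robust solutions of uncertain conic-quadratic problems.

We return to the notation of section 1. Let $\mathcal B$ be a rational box with nonempty interior, and consider

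$$(\mathrm{RC}_\rho)\qquad\min_{x\in\mathcal B}\big\{e^Tx:\ |A_i(y)x+b_i(y)|\le a_i(y)^Tx+a_{i0}(y)\ \ \forall y\in\mathcal Z\cap\rho V,\ \forall i\big\}.$$

The data are rational affine functions of $y$. The number of constraints is arbitrary, and both sides may depend on the same perturbation. The set $\mathcal Z$ may be nonconvex or disconnected.

COROLLARY 6.1. *Fix $d$ and $\varepsilon>0$. Let $\rho=6\sqrt{(d+1)\alpha}$ if $V$ has an $\alpha$-oracle, or $\rho=(1+\varepsilon)(1+\tau)$ if it has a $\tau$-relaxation. Given $\omega>0$, in time polynomial in the input size and $\log(1/\omega)$ one can either conclude that $(\mathrm{RC}_\rho)$ is infeasible, or find $x\in\mathcal B$ that satisfies the constraints of $(\mathrm{RC}_1)$ up to $\omega$ and has $e^Tx\le\mathrm{Opt}(\mathrm{RC}_\rho)+\omega$. With a $\tau$-relaxation, the algorithm is randomized and succeeds with probability at least $1/2$.*

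*Proof.* For fixed $x$ and $i$, violation by at least $\omega$ has the form $|p(y)|\ge r(y)$ with $p,r$ affine. This holds if and only if $r(y)\le0$ or $|p(y)|^2\ge r(y)^2$. Append each alternative in turn to (QS) and apply (2.5), with repetitions in the randomized case.

We either accept $x$ as feasible for $(\mathrm{RC}_1)$ up to $\omega$, or find $y\in\mathcal Z\cap\rho V$ at which a constraint is violated by at least $\omega$. In the latter case, an approximate subgradient gives a cut that retains every point feasible for $(\mathrm{RC}_\rho)$ up to $\omega/2$. Run the ellipsoid method on $\mathcal B$ with these cuts, and with objective cuts at accepted points.

Suppose $(\mathrm{RC}_\rho)$ has an optimal solution $x_*$. A copy of $\mathcal B$ shrunk toward $x_*$ by a factor $2^{-\mathrm{poly}}$ consists of points that are feasible up to $\omega/2$ and have objective at most $e^Tx_*+\omega$. After polynomially many steps one of them is removed, necessarily by an objective cut. The best accepted point therefore has the required value. If no point is accepted, $(\mathrm{RC}_\rho)$ is infeasible. □

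When $\mathcal Z$ is star-shaped about the origin, $\mathcal Z\cap\rho V\subseteq\rho(\mathcal Z\cap V)$. Then $\rho$ plays the role of the level of conservativeness in [5], although it is attained by an algorithm and not by an explicit semidefinite program.

## Appendix. Some technical lemmas.

We use the following theorem of Grigoriev and Pasechnik [11, Theorem 1.2]. Let $Q$ be a rational quadratic map with a fixed number of components, and let $p$ be a rational polynomial of fixed degree. Then one can compute in polynomial time a finite set of points meeting every connected component of $\{p\circ Q=0\}$. The points are given by real univariate representations of polynomial degree and bit size.

LEMMA A.1. *Let $g_0,\dots,g_r$ be rational polynomials of degree at most two, with $r$ fixed.*

(i) *In polynomial time one can find a solution of $g_0,\dots,g_r\le0$, of length at most $2^{\mathrm{poly}}$, or decide that none exists.*

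(ii) *Suppose the quadratic part of $g_0$ is positive definite, and put $t_*=\min_y\max_jg_j(y)$. If $t_*>0$, then $t_*\ge2^{-\mathrm{poly}}$.*

*Proof.* For (i), apply the theorem to $\sum_j(g_j(y)+b_j^2)^2=0$.

For (ii), consider the set of $(y,t,c,a,b)$ satisfying

$$c_j=a_j^2,\quad t-g_j(y)=b_j^2,\quad a_jb_j=0,\quad\sum_jc_j=1,\quad\sum_{i,j}c_ic_j\nabla g_i(y)^T\nabla g_j(y)=0.$$

The last equation means that $\sum_jc_j\nabla g_j(y)=0$. These are the first-order conditions of the minimax problem, so the set contains a point with $t=t_*$. It has the form $\{p\circ Q=0\}$ required above, since each $\nabla g_i^T\nabla g_j$ is quadratic.

Along a smooth path in this set, $t=\sum_jc_jg_j$, and therefore

$$\dot t=\sum_j\dot c_jg_j=\sum_j\dot c_j(g_j-t)=0.$$

The last equality holds because $c_j$ vanishes near any point where $g_j<t$. Components of a real algebraic set are connected by piecewise smooth paths, so $t$ is constant on each component. Thus $t_*$ is a coordinate of one of the sample points. It is then a root of a nonzero integer polynomial of polynomial degree and bit size, and Cauchy's root bound proves (ii). □

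In the remaining lemmas we are in Case B. We write $\mathcal W$ and $S(\cdot)$ for the objects in (5.1) associated with a label $(T,N)$.

LEMMA A.2. *Fix an integer $k\ge3$. For each label one can compute in polynomial time a subspace $H\subseteq T^{-1}H_0$ of codimension at most $k^4+1$ in $\mathbb R^n$, and a matrix $Z$, with the following properties for $s=S(H)$:*

- *$ZZ^T\in\mathcal W$ and $\operatorname{range}Z\subseteq T^{-1}H_0$;*
- *$Z^TNZ$ is diagonal, with entries in $[0,s/k]$ and trace at least $(1-2/k)s$.*

*Proof.* Put $J=k^2$ and $H^1=T^{-1}H_0$. For $j=1,\dots,J$, take a maximizer in the definition of $S(H^j)$. As in [5, 17], factor it as $X_jX_j^T$ with $X_j^TNX_j$ diagonal. Replace the columns of negative value by zero, and pad with zero columns so that there are at least $J$ columns. Call the $J$ columns of largest value *heavy* and the others *light*. Let $H^{j+1}$ consist of the vectors of $H^j$ that are $N$-orthogonal to the heavy columns.

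Set $H=H^{J+1}$. Since $s\le S(H^j)$, we can scale each $X_j$ down so that $\operatorname{Tr}X_j^TNX_j=s$. Put

$$X=J^{-1/2}[X_1,\dots,X_J],\qquad B=X^TNX.$$

Then $XX^T\in\mathcal W$ and $\operatorname{Tr}B=s$.

Divide the columns into $J+1$ groups: all heavy columns together, and the light columns of each $X_j$ separately. On each group, the principal submatrix of $B$ is diagonal and nonnegative. Its entries are at most $s/J$ for the heavy group and at most $s/J^2$ for the light groups.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B$, and let $E$ be the span of the eigenvectors with indices above $k$. Intersect $E$ with the coordinate subspace of each group. Each coordinate subspace loses at most $k$ dimensions. We obtain mutually orthogonal subspaces of $E$ on which $B$ has total trace at least

$$s-\frac{ks}J-J\,\frac{ks}{J^2}=\Big(1-\frac2k\Big)s.$$

Hence $\sum_{i>k}\lambda_i^+\ge(1-2/k)s$, where $\lambda^+=\max\{\lambda,0\}$. It follows that

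$$\sum_i\min\{\lambda_i^+,s/k\}\ge(1-2/k)s.$$

Indeed, if $\lambda_k\ge s/k$, the first $k$ terms already sum to $s$; otherwise no term with $i>k$ is truncated.

To obtain $Z$, multiply $X$ by an orthogonal matrix that diagonalizes $B$, and scale the $i$th column down to the value $\min\{\lambda_i^+,s/k\}$. □

We pad the matrices $Z$ with zeros so that they all have the same number $n'$ of columns. The last lemma combines the Dvoretzky–Rogers selection with the concentration argument in Milman's proof of Dvoretzky's theorem; see [16].

LEMMA A.3. *Given $m$, $D_0$, and $\varepsilon',p_0\in(0,1)$, there are constants $k,D,C$ with the following property. To each label and each $n'\times D$ matrix $\Gamma$ one can assign a matrix $G=\Gamma U$, where $U$ has $D_0$ orthonormal columns. For any $m$ labels $(T_i,N_i)$, with $Z_i,s_i$ from Lemma A.2, and for independent standard Gaussian matrices $\Gamma_i$, with probability at least $1-p_0$ we have, for all $a_1,\dots,a_m\in\mathbb R^{D_0}$,*

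$$\Big\|\sum_iT_iZ_iG_ia_i\Big\|\le(1+\varepsilon')\tau\Big(\sum_i|a_i|^2\Big)^{1/2},\tag{A.1}$$

$$(Z_iG_ia_i)^TN_i(Z_iG_ia_i)\ge(1-\varepsilon')s_i|a_i|^2,\tag{A.2}$$

$$|Z_i\Gamma_i|\le C.\tag{A.3}$$

The matrices $U$ are used only in the analysis and need not be computed.

*Proof.* Fix a label and put $A=TZ$, so that $\mathbb E\|Ag\|\le\tau$. For an integer $k_1$, let $L=\mathbb E\max_{i\le k_1}|g_i|$. This tends to infinity with $k_1$.

Choose orthonormal vectors $e_1,e_2,\dots$ successively, each maximizing $\|Ae_i\|$. If $n'\ge k_1$, then conditioning on the $|g_i|$ and using Jensen's inequality gives

$$\tau\ge\mathbb E\Big\|\sum_{i\le k_1}g_iAe_i\Big\|\ge L\,\|Ae_{k_1}\|.$$

Thus there is a subspace $E\subseteq\mathbb R^{n'}$ of codimension at most $k_1$ on which $\|Ah\|\le(\tau/L)|h|$. If $n'<k_1$, take $E=\{0\}$. Let $\Pi$ project onto $E$.

Put $D=D_0+k_1$. Choose $U$, as a measurable function of $(I-\Pi)\Gamma$, so that $(I-\Pi)\Gamma U=0$. Since $\Pi\Gamma$ is independent of $(I-\Pi)\Gamma$, the columns of $G=\Gamma U$ are independent standard Gaussian vectors in $E$.

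Fix $a$ with $\sum_i|a_i|^2=1$. The vector in (A.1) is Gaussian, with covariance

$$\sum_i|a_i|^2\,T_iZ_i\Pi_iZ_i^TT_i\in\mathcal Y$$

supported on $H_0$. Its norm therefore has mean at most $\tau$. This norm is a $(\tau/L)$-Lipschitz function of the independent standard Gaussian vectors $G_ia_i/|a_i|$, taken over $a_i\ne0$. So it exceeds $(1+\varepsilon'/3)\tau$ with probability at most $\exp(-\varepsilon'^2L^2/18)$.

Take a union bound over an $(\varepsilon'/3)$-net of the unit sphere of $\mathbb R^{mD_0}$, whose size does not depend on $k_1$. Since $(1+\varepsilon'/3)/(1-\varepsilon'/3)\le1+\varepsilon'$, a large constant $k_1$ makes (A.1) hold with probability at least $1-p_0/3$.

Next, put $B=\Pi Z^TNZ\Pi$. This matrix is positive semidefinite, its eigenvalues are at most $s/k$, and

$$\operatorname{Tr}B\ge\Big(1-\frac{2+k_1}k\Big)s.$$

The matrix $G^TBG$ has mean $(\operatorname{Tr}B)I$, and each of its entries has variance at most $2(s/k)\operatorname{Tr}B$. By Chebyshev's inequality, a large constant $k$, chosen after $k_1$, makes (A.2) hold for all $i$ with probability at least $1-p_0/3$.

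Finally, $\mathbb E|Z\Gamma|^2\le D\operatorname{Tr}ZZ^T\le18^2D$. Markov's inequality gives (A.3) for all $i$ with probability at least $1-p_0/3$ when $C$ is large. □
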